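# Auditing Local Explanations Without the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee and von Luxburg showed that users who pool their decisions and local explanations may need nearly $1/\lambda$ samples to audit them, where $\lambda$ is the mass of the local regions. Since $\lambda$ is often exponentially small, they concluded that audits require access to the model. We determine what can be certified about such small regions under *any* protocol between the users and the provider.

For every classifier, non-atomic data distribution and finite family of rule explanations, the best certifiable loss equals, up to absolute constants, the value of a covering linear program. The program measures the errors and the overlap of the regions, and involves neither their size nor the dimension. Its value is attained by a one-round *blind audit* that needs no model access. For arbitrary local classifiers, the blind audit matches every audit of every deterministic explainer.

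A second program characterizes audits of rules with full model access. It follows that, on independent features, access shortens certifiable Anchors at most quadratically. For the majority function it does exactly that, and at a fixed length it lowers the number of users needed from $e^{\Omega(\sqrt d)}$ to a constant.

## 1 Introduction

A person who is refused a loan or a job by a machine learning model is often entitled to an explanation. Local methods such as LIME (Ribeiro et al., 2016) and Anchors (Ribeiro et al., 2018) supply a region around the person's data, together with a simple classifier that is claimed to match the model there. This claim comes from the party that made the decision. That party may wish to mislead, and it usually wishes to keep its model secret.

Bhattacharjee and von Luxburg (2024), henceforth BvL, asked whether the recipients can check such claims by pooling what they have received. They proved that estimating the fraction of unfaithful explanations can take nearly $1/\lambda$ samples when regions have mass $\lambda$, and argued that $\lambda$ is exponentially small in high dimension. The obstacle is that users almost never fall into each other's regions. They concluded that collectives of users cannot audit explanations and that a regulator with model access is needed. They left open what such access would achieve.

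Their users are passive. In this work, the users and the provider may follow any protocol, and we ask for the best guarantee that a protocol can deliver. Our starting point is that every region does contain one data point, namely the user who received it. This point is useless as a test if the provider has already seen it. If the provider must explain the region first, it is a fresh sample. We prove that without model access, no other evidence about small regions improves on this by more than a constant factor.

### 1.1 Our contributions: the optimal audit

Put nonnegative weights $w$ on the available explanations. Let $Z_w(x)$ be the total weight of those whose region contains $x$, and $V_w(x)$ the weight of those that contain $x$ and misclassify it. For $n$ users and local error threshold $\gamma$, set

$$\Gamma_n=\min_{w\ge0}\Big\{\mathbb E(1-Z_w)_+ +\frac{\mathbb E V_w}{\gamma}+\frac{\max Z_w}{\gamma n}\Big\}.$$

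1. **A lower bound for every instance** (Theorem 4.1). When faithful regions are small, no protocol certifies a loss below a constant times $\Gamma_n$. This holds for every deterministic explainer, whatever its regions and local classifiers, and for every randomized explainer that outputs rules. The classifier and the explainer are given, not constructed by an adversary. This is our main result.
2. **A matching protocol** (Theorem 4.2). A collective of $n$ users certifies a loss of $O(\Gamma_n)$ without seeing the model. Combined with a direct test of large regions, the protocol is optimal up to a polynomial in $n$ and a factor 2 in $\gamma$, with no assumption on region sizes (Theorem 4.4).
3. **The value of model access.** For rules, full access changes one term of the program: $\max Z_w$ becomes $\max V_w$. For Anchors on independent features this is worth at most a square in explanation length (Theorem 5.1). The square is attained, and at a fixed length the saving in samples can be exponential (Theorem 5.2).

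These results are consistent with the lower bound of BvL, which concerns two-sided estimation by passive users. We certify an upper bound on the loss, and we change the order in which messages are exchanged.

### 1.2 Related Work

The closest work is BvL and Dasgupta et al. (2022), both of which study passive estimation. The latter observe that for decision trees, faithfulness reduces to the accuracy of the tree. Li et al. (2021) introduce *mirrored* fidelity, in which an explanation is computed at a perturbed point and evaluated at the real one. Both anticipate special cases of the identity behind our protocol. To our knowledge, its optimality among all protocols, and the two characterizations, are new.

Other approaches use more access. Dhurandhar et al. (2024) certify a single explanation by querying the model. Yadav et al. (2025) prove in zero knowledge that an explanation algorithm was run on a committed model. Godinot et al. (2026) hide information from a deceptive provider in audits of the model itself.

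Our lower bound uses a standard device of distribution-free inference: $n$ samples cannot distinguish a distribution from a large random subsample of it (see Barber, 2020). A threshold at $n^2$ also appears for conditional means (Lee and Barber, 2021) and in proof systems for distributions (Chiesa and Gur, 2018). Our programs resemble the partition and smooth rectangle bounds of Jain and Klauck (2010). The step from covers to trees in Theorem 5.1 adapts an argument of Smyth (2002); see also Harsha et al. (2016).

## 2 Local Explanations

### 2.1 Preliminaries

Fix a non-atomic distribution $\mu$ on $\mathbb R^d$, a classifier $f:\mathbb R^d\to\{\pm1\}$, and a threshold $0<\gamma\le1/4$. All sets and maps are Borel. We write $|\rho|$ for the total mass of a measure, $u\mu$ for the measure with density $u$, and $\mu|_S$ for the unnormalized restriction to $S$.

**Definition 2.1.** An **explanation** $e$ consists of a region $R_e\subseteq\mathbb R^d$ and a local classifier $g_e:R_e\to\{\pm1\}$. It is a **rule** if $g_e$ is constant. Its set of counterexamples is

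$$B_e=\{y\in R_e: g_e(y)\ne f(y)\}.$$

It is **faithful** under $(\mu,f)$ if $\mu(B_e)<\gamma\mu(R_e)$.

A **catalog** $\mathcal K$ is a finite set of explanations, for instance all those of a given description length. None of our bounds depends on its size. An **explainer** $E$ assigns to each $x$, possibly at random, either an explanation in $\mathcal K$ whose region contains $x$, or the symbol $\bot$ for no explanation.

### 2.2 Measuring accuracy and size

**Definition 2.2.** The explainer **fails** at $x$ if $E(x)=\bot$, if $E(x)$ is unfaithful, or if $x\in B_{E(x)}$. The **loss** $L_\gamma(E,f,\mu)$ is the probability that it fails at $x\sim\mu$.

If $E$ always answers and reproduces the user's own decision, as Anchors does, this is the explainability loss of BvL.

**Definition 2.3.** The catalog is **$\lambda$-local** if every faithful $e\in\mathcal K$ has $\mu(R_e)\le\lambda$.

This is the dichotomy that BvL establish in their three-sphere example: an explanation is either inaccurate or tiny. To study a given explainer, one may take $\mathcal K$ to be the set of its outputs.

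### 2.3 Measuring overlap

For $w:\mathcal K\to[0,\infty)$, let

$$Z_w(y)=\sum_e w_e\mathbf 1[y\in R_e],\qquad V_w(y)=\sum_e w_e\mathbf 1[y\in B_e].$$

**Definition 2.4.** The **cover value** and the **white-box cover value** are

$$\Gamma_n=\min_{w\ge0}\Big\{\int(1-Z_w)_+\,d\mu+\frac1\gamma\int V_w\,d\mu+\frac{\max_y Z_w(y)}{\gamma n}\Big\},$$

$$\Gamma^{\rm wb}_n=\min_{w\ge0}\Big\{\int(1-Z_w)_+\,d\mu+\frac1\gamma\int V_w\,d\mu+\frac{\max_y V_w(y)}{\gamma n}\Big\}.$$

The first term counts uncovered users and the second counts errors with multiplicity. The third accounts for points too rare to appear in the sample, so its maximum runs over all of $\mathbb R^d$.

## 3 The Auditing Framework

To make the lower bound as strong as possible, we let the auditor know the explainer $E$. We also let it be designed for the particular pair $(\mu,f)$. It must, however, remain valid if the truth is some other pair.

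**Definition 3.1.** An **auditor** is a randomized map $A$ from $n$ points and their decisions to a number. It is **sound** if, for every distribution $\nu$ and classifier $f'$, on $n$ independent points from $\nu$ labeled by $f'$,

$$\Pr[A\ge L_\gamma(E,f',\nu)]\ge0.9 .$$

It is **white-box sound** if this holds for every $\nu$ and for $f'=f$. It **certifies** $t$ if $\Pr[A\le t]\ge0.9$ under $(\mu,f)$. Let $U_n(E)$ and $U_n^{\rm wb}(E)$ be the infima of the values certified by sound and white-box sound auditors.

Clearly $U_n(E)\ge U_n^{\rm wb}(E)\ge L_\gamma(E,f,\mu)$. A white-box auditor knows the whole model and has unlimited computing power. Any trusted data that it holds counts towards $n$.

This definition covers interaction. Take any protocol that is sound against cheating providers. One possible cheat is to send exactly the explanations and messages that the honest provider for $(\mu,f)$ would send, while the users come from $\nu$ and are decided by $f'$. So the collective, together with a simulation of that honest provider, is a sound auditor. Lower bounds on $U_n$ therefore hold for any number of rounds and any amount of communication.

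## 4 What can $n$ users certify?

### 4.1 A lower bound for every classifier

**Theorem 4.1 (lower bound).** *Let $\mathcal K$ be $\lambda$-local.*

1. *If $\lambda\le 1/(6400n^3)$, every deterministic explainer satisfies $U_n(E)\ge\Gamma_n/10240$.*
2. *If $\mathcal K$ consists of rules and $\lambda\le1/(160n^2)$, every explainer, randomized or not, satisfies*
$$U_n(E)\ge\frac{\Gamma_n}{200},\qquad U_n^{\rm wb}(E)\ge\frac{\Gamma^{\rm wb}_n}{200}-\frac1n .$$

**Proof intuition.** The dual program selects a population of *victims* of mass $\Gamma_n$, and a hidden measure of mass $1/n$. In every region, the counterexamples and the hidden mass together weigh at least $\gamma$ times as much as the victims. A victim's explanation can thus be faithful only because of the other points in its region.

For rules, we replace those supporting points by about $n^2$ random atoms. A sample of size $n$ does not notice the change, but a small region now misses all of its support.

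For general local classifiers this is not enough, since a counterexample to one explanation may support another. We instead build the distribution from many separate clusters. Each consists of one counterexample and a group of victims whose explanations it refutes. The dual constraints prevent the victims in a cluster from supporting each other too much. The proof is in Appendix A.

The exponent 2 in part 2 cannot be lowered. Take $N$ disjoint rules of mass $1/N$, each wrong on a $\gamma/2$ fraction of its region. Both cover values are at least $1/2$. But $O(\sqrt N/\gamma^4)$ users suffice to verify the law of the pair (rule, decision) to within total variation $\gamma^2$ (Valiant and Valiant, 2017), and this bounds the loss by $O(\gamma)$.

### 4.2 An upper bound: the blind audit

The provider publishes a **menu** of regions $R_e$ with weights $w_e$. It publishes neither the model nor the local classifiers. Each user $x$ is then served as follows.

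1. The user picks an item $e$ with $x\in R_e$ with probability $w_e/\max(1,Z_w(x))$, and picks $\bot$ with the remaining probability. The user sends only this choice.
2. The provider announces the local classifier $g_e$.
3. The user reveals $x$ and receives the decision $f(x)$.

Call the resulting explainer $E_w$. The provider may use any fixed, possibly randomized, strategy in step 2. We assume that at this step it knows nothing about the user beyond the chosen item.

Each user computes a score,

$$s=\begin{cases}1&\text{if the choice was }\bot,\\ \max(1,Z_w(x))/\gamma&\text{if }g_e(x)\neq f(x),\\ 0&\text{otherwise.}\end{cases}$$

Let $M=\max(1,\max Z_w)/\gamma$. A collective of $n$ users with mean score $\bar s$ reports

$$A=\min\{1,\ 2\bar s+24M/n\}.$$

**Theorem 4.2 (upper bound).** *For every menu, provider strategy, distribution and classifier, $A$ is at least the loss of $E_w$ with probability at least $0.9$. If the provider uses an optimal $w$ for $\Gamma_n$, then $A$ certifies $48\Gamma_n$. If $w$ is optimal for $\Gamma_n^{\rm wb}$, then $U_n^{\rm wb}(E_w)\le40(\Gamma^{\rm wb}_n+1/n)$.*

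The proof is in Appendix B. Together, the two theorems give the following.

**Corollary 4.3 (the blind audit is optimal).** *For a $1/(160n^2)$-local catalog of rules,*

$$\inf_E U_n(E)=\Theta(\Gamma_n),\qquad \inf_E U^{\rm wb}_n(E)+\tfrac1n=\Theta\big(\Gamma^{\rm wb}_n+\tfrac1n\big).$$

*For any $1/(6400n^3)$-local catalog, suppose that some protocol without model access certifies $t$ for a deterministic explainer. Then the blind audit certifies $O(t)$ with the same number of users and explanations from the same catalog. All implied constants are absolute.*

The proof of soundness applies to infinite menus too, with integrals in place of sums. Three menus with $Z_w\equiv1$ are especially simple.

* **Balls.** The user sends a uniform point of the ball $B(x,r)$, and the provider explains the ball of radius $r$ around that point.
* **Feature subsets.** The user sends $k$ randomly chosen discretized features.
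* **Interviews.** The provider asks for discretized features one at a time and stops when it likes. This defines a decision tree, which need not be published.

In each case the audit certifies $O((\bar L+1/n)/\gamma)$, where $\bar L=\int V_w\,d\mu$ is the average local error. The bound does not depend on $\lambda$ or $d$.

Large regions can be tested directly, as BvL do. Adding this test removes the locality assumption at a polynomial cost.

**Theorem 4.4 (arbitrary region sizes).** *Let $E$ be deterministic, or let $\mathcal K$ consist of rules. If $U_n(E)\le t$, then the blind audit combined with a direct test of large regions certifies $O(t+1/n)$ for the loss $L_{2\gamma}$, with explanations from $\mathcal K$. It uses $O(n^3\log(2n)/\gamma)$ users, and $O(n^2\log(2n)/\gamma)$ in the case of rules.*

## 5 Model access is worth a square in explanation length

We now compare the two cover values for Anchors. Split each feature into finitely many bins. Let $\mathcal A_k$ be the catalog of all rules whose region fixes the bins of at most $k$ features.

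**Theorem 5.1 (users can replace the regulator).** *Let $\mu$ be a product distribution and let $\mathcal K\subseteq\mathcal A_k$ be $1/(160n^2)$-local. Suppose that $U_n^{\rm wb}(E)\le t$ for some explainer, where $1/n\le t\le 1$. Then there is an interview with $O(k^2/t)$ questions for which $\lceil1/t\rceil$ users certify a loss of $O(t/\gamma)$ without model access.*

The square cannot be avoided, even for a very simple model.

**Theorem 5.2 (access can help exponentially).** *Let $d\ge5000$ be odd, let $\mu$ be uniform on $[-1,1]^d$, and bin each feature by its sign. Let $f$ be the majority of the signs, and let $\mathcal K=\mathcal A_k$ with $\sqrt d\le k\le d/2$.*

1. *Some explainer has $U_n^{\rm wb}(E)\le\frac{80}{\gamma}\big(\frac{\sqrt d}{k}+\frac1n\big)$.*
2. *If $n\le e^{d/(256k)}$, every explainer has $U_n(E)\ge1/200$.*

Fix $\gamma$ and a target loss below $1/200$. A white-box auditor certifies Anchors of length $O(\sqrt d)$ from a constant number of samples. Without access, this length requires $e^{\Omega(\sqrt d)}$ users, and a constant number of users requires length $\Omega(d)$. Both theorems are proved in Appendix C.

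## 6 Conclusion

Small regions do not by themselves prevent an audit. When no user lies in another's region, what matters is whether accurate explanations cover the population without piling up anywhere. If they do, users can certify them by asking for the explanation before they disclose their data. If they do not, no other protocol helps for the explainers covered by Theorem 4.1. For rules, model access adds one ability: it lets the auditor check that wherever many explanations pile up, few of them are wrong.

Our lower bound does not cover randomized explainers with non-constant local classifiers, and our white-box characterization is for rules only. We require soundness for all data distributions, so an auditor with trusted knowledge of $\mu$ may do better. Finally, an optimal menu may be expensive to compute, and its regions may reveal something about the model.

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14(2).

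Bhattacharjee, R. and von Luxburg, U. (2024). Auditing local explanations is hard. arXiv:2407.13281.

Chiesa, A. and Gur, T. (2018). Proofs of proximity for distribution testing. *ITCS*.

Dasgupta, S., Frost, N. and Moshkovitz, M. (2022). Framework for evaluating faithfulness of local explanations. *ICML*.

Dhurandhar, A., Haldar, S., Wei, D. and Ramamurthy, K. N. (2024). Trust regions for explanations via black-box probabilistic certification. arXiv:2402.11168.

Godinot, A., Azogagh, S., Ferry, J. and Gambs, S. (2026). Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365.

Goldstein, L. and Rinott, Y. (2015). Functional van den Berg–Kesten–Reimer inequalities and their duals, with applications. arXiv:1508.07267.

Harsha, P., Jain, R. and Radhakrishnan, J. (2016). Partition bound is quadratically tight for product distributions. *ICALP*.

Jain, R. and Klauck, H. (2010). The partition bound for classical communication complexity and query complexity. *CCC*.

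Kahn, J., Saks, M. and Smyth, C. (2011). The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing* 20(2).

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Li, J., Nagarajan, V., Plumb, G. and Talwalkar, A. (2021). A learning theoretic perspective on local explainability. *ICLR*.

O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: examples and counterexamples. *ICALP*.

Ribeiro, M. T., Singh, S. and Guestrin, C. (2016). "Why should I trust you?": Explaining the predictions of any classifier. *KDD*.

Ribeiro, M. T., Singh, S. and Guestrin, C. (2018). Anchors: high-precision model-agnostic explanations. *AAAI*.

Smyth, C. (2002). Reimer's inequality and Tardos' conjecture. *STOC*.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46(1).

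Yadav, C., Laufer, E., Boneh, D. and Chaudhuri, K. (2025). ExpProof: operationalizing explanations for confidential models with ZKPs. arXiv:2502.03773.

## A Proof of Theorem 4.1

### A.1 A more general statement

For any catalog and any $\lambda$, let $G$ be the set of points that no large explanation serves:

$$G=\{x:\ \text{there is no faithful } e \text{ with } \mu(R_e)>\lambda \text{ and } x\in R_e\setminus B_e\}.$$

Define $\Gamma_n(G)$ and $\Gamma_n^{\rm wb}(G)$ as in Definition 2.4, with the first integral taken over $G$ only.

**Proposition A.1.**

1. *If $\lambda\le1/(6400n^3)$ and $E$ is deterministic, then $U_n(E)\ge\Gamma_n(G)/10240$.*
2. *Let $\lambda\le1/(160n^2)$ and let $\mathcal K$ consist of rules. If $\Gamma_n(G)\ge1/n$, then $U_n(E)\ge\Gamma_n(G)/200$ for every $E$. The same holds for the white-box quantities.*

If $\mathcal K$ is $\lambda$-local, then $G=\mathbb R^d$. Moreover $\Gamma_n\ge1/n$, because its objective is at least $(1-z)_++z/n$ with $z=\max Z_w$. So the proposition implies Theorem 4.1.

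### A.2 The dual program

The sets $R_e$, $B_e$ and $\{f=1\}$ cut $\mathbb R^d$ into finitely many nonempty cells, and $G$ is a union of cells. Let $Y$ contain one point from each cell. Write $\hat y$ for the point of $Y$ in the cell of $y$. Since $\mu$ is non-atomic, $\mu(Y)=0$.

**Lemma A.2.** *$\Gamma_n(G)$ is the maximum of $\int u\,d\mu$ over functions $0\le u\le\mathbf 1_G$ that are constant on cells, and measures $\rho$ on $Y$ with $|\rho|\le1/n$, subject to*

$$\gamma\int_{R_e}u\,d\mu\le\mu(B_e)+\rho(R_e)\qquad\text{for all }e\in\mathcal K.\tag{1}$$

*The same holds for $\Gamma_n^{\rm wb}(G)$, with $\rho(B_e)$ in place of $\rho(R_e)$.*

*Proof.* We have $\int_G(1-Z_w)_+\,d\mu=\max_u\int u(1-Z_w)\,d\mu$ and $\frac1n\max Z_w=\max_\rho\int Z_w\,d\rho$. The objective therefore equals

$$\max_{u,\rho}\ \int u\,d\mu+\frac1\gamma\sum_e w_e\Big(\mu(B_e)+\rho(R_e)-\gamma\int_{R_e}u\,d\mu\Big).$$

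The pair $(u,\rho)$ ranges over a finite-dimensional polytope, so linear programming duality lets us exchange the minimum and the maximum. The infimum over $w\ge0$ is $\int u\,d\mu$ if (1) holds, and $-\infty$ otherwise. The white-box case is identical. ∎

Note that (1) remains true when $u$ is decreased.

### A.3 Distributions that look like $\mu$

**Lemma A.3.** *Let $\alpha$ be a fixed measure of mass $1-p$, let $\nu_1,\dots,\nu_m$ be i.i.d. random probability measures, and let $\nu=\alpha+\frac pm\sum_i\nu_i$. Let $f'$ be a classifier that may depend on the $\nu_i$ and equals $f$ outside $Y$. Suppose that*

* *(a) $n^2p^2/m\le1/10$;*
* *(b) $\mathbb E\nu$ is within total variation $1/(20n)$ of $\mu$;*
* *(c) $L_\gamma(E,f',\nu)\ge\ell$ with probability at least $1/2$.*

*Then $U_n(E)\ge\ell$. If $f'=f$ always, then $U_n^{\rm wb}(E)\ge\ell$.*

*Proof.* Draw $\nu$, and then $X\sim\nu^n$. Each point of $X$ first selects a component, either $\alpha$ or some $\nu_i$. By (a), some $\nu_i$ is selected twice with probability at most $\binom n2p^2/m\le1/20$. Given a selection without such a repeat, the points are independent, with law $\alpha/(1-p)$ or $\mathbb E\nu_1$ according to their component. So the law of $X$ is within $1/20$ of $(\mathbb E\nu)^n$. By (b), it is within $1/10$ of $\mu^n$.

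Let $A$ be sound and certify $t$. Under $\mu^n$, with probability at least $0.9$, we have $A(X,f(X))\le t$ and $X$ avoids $Y$. In our experiment this event has probability at least $0.8$, and on it $f'(X)=f(X)$. Soundness gives $A(X,f'(X))\ge L_\gamma(E,f',\nu)$ with probability at least $0.9$. Hence $L_\gamma(E,f',\nu)\le t$ with probability at least $0.7$, and (c) gives $t\ge\ell$. If $f'=f$, only white-box soundness was used. ∎

### A.4 Proof of Proposition A.1, part 2

Let $\Gamma\ge1/n$ be the relevant cover value and let $(u,\rho)$ be optimal in Lemma A.2. We may assume $L_\gamma(E,f,\mu)\le\Gamma/16$, since otherwise we are done. By symmetry, assume $\int_{\{f=1\}}u\,d\mu\ge\Gamma/2$. Set $u=0$ on $\{f=-1\}$, and let $v=\int u\,d\mu\ge\Gamma/2$.

Without model access, let $f'=-1$ on $Y$ and $f'=f$ elsewhere. In the white-box case, let $f'=f$ and delete from $\rho$ the atoms where $f=1$. In both cases $f'=-1$ on the support of $\rho$, and (1) holds as written for every rule with label $+1$.

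**The distribution.** Let $\tau=(1-u/40)\,\mu|_{\{f=1\}}$ and $q=|\tau|$. Then $q\ge\frac{39}{40}v\ge\frac1{4n}$, so $m=\lceil10n^2q\rceil$ is at most $20n^2q$. Draw $z_1,\dots,z_m$ independently from $\tau/q$, and set

$$\tilde\nu=\frac{u\mu}{40}+\mu|_{\{f=-1\}}+\frac\rho{20}+\frac qm\sum_{i=1}^m\delta_{z_i},\qquad \nu=\frac{\tilde\nu}{1+|\rho|/20}.$$

Condition (a) holds because $p\le q\le1$. Condition (b) holds because $\mathbb E\tilde\nu=\mu+\rho/20$.

**Its loss.** Consider a rule $e$ with label $+1$ that contains no $z_i$. Under $(\tilde\nu,f')$, it is correct on mass $a=\frac1{40}\int_{R_e}u\,d\mu$ and wrong on mass $b=\mu(B_e)+\rho(R_e)/20$. By (1), $b\ge2\gamma a$. Hence $b\ge\gamma(a+b)$, and $e$ is unfaithful under $(\nu,f')$.

Draw $x\sim u\mu/v$ and $e=E(x)$, independently of the $z_i$. Almost surely $f'(x)=1$. So $E$ fails at $x$ under $(\nu,f')$ unless $e$ is a rule with label $+1$ that contains some $z_i$. We bound the probability of this exception in two cases.

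* If $\mu(R_e)>\lambda$, then $E$ fails at $x$ under $(\mu,f)$, because $x\in G$. This has probability at most $(\Gamma/16)/v\le1/8$.
* If $\mu(R_e)\le\lambda$, then $R_e$ contains some $z_i$ with probability at most $m\lambda/q\le20n^2\lambda\le1/8$.

By Markov's inequality, with probability at least $1/2$ over the $z_i$, the explainer fails on at least half of the measure $u\mu/40$. In that case

$$L_\gamma(E,f',\nu)\ge\frac v{80}\cdot\frac{20}{21}\ge\frac\Gamma{200}.$$

Lemma A.3 completes the proof. ∎

### A.5 Proof of Proposition A.1, part 1

Assume $\Gamma=\Gamma_n(G)>0$, and let $(u,\rho)$ be optimal in Lemma A.2. We may assume $L_\gamma(E,f,\mu)\le\Gamma/2$. Set $u=0$ wherever $E$ fails under $(\mu,f)$, and let $v=\int u\,d\mu\ge\Gamma/2$.

For $x$ with $u(x)>0$, write

$$R_x=R_{E(x)},\qquad D_x=B_{E(x)}\cup(R_x\cap Y).$$

Since $x\in G$ and $E$ does not fail at $x$, we have $\mu(R_x)\le\lambda$. With $\beta=\mu+\rho$, constraint (1) reads

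$$\beta(D_x)\ge\gamma\int_{R_x}u\,d\mu.\tag{2}$$

The catalog is finite and $x\in R_x$, so the right side is positive for $u\mu$-almost every $x$.

**Pairing victims with counterexamples.** Draw $x\sim u\mu/v$, and then draw $y$ from $\beta$ conditioned on $D_x$. Define

$$\sigma_y(dx)=\frac{\mathbf 1[y\in D_x]}{\beta(D_x)}\,u(x)\,\mu(dx),\qquad h(y)=\max(1,|\sigma_y|).$$

Then $\int\sigma_y\,\beta(dy)=u\mu$. The law of $y$ is $|\sigma_y|\,\beta(dy)/v$, and the law of $x$ given $y$ is $\sigma_y/|\sigma_y|$. By (2),

$$\mathbb E[\sigma_y(R_x)\mid x]=\frac1{\beta(D_x)}\int_{D_x}\sigma_y(R_x)\,\beta(dy)\le\frac{\int_{R_x}u\,d\mu}{\beta(D_x)}\le\frac1\gamma.\tag{3}$$

**The distribution.** The cluster of $y$ is the measure

$$\eta_y=\frac v{1280}\,\frac{\sigma_y}{|\sigma_y|}+\frac{v}{40\,h(y)}\,\delta_y+\frac1{40n}\,\delta_{\hat y}.$$

Its mass is below $1/10$, and its mean $\bar\eta$ satisfies

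$$\bar\eta\le\frac{u\mu}{1280}+\frac\beta{40}+\frac{\mathbb E\delta_{\hat y}}{40n}.$$

Thus $\bar\eta\le\mu$ outside $Y$, and $\bar\eta(Y)\le1/(20n)$. Let $\tau$ be the probability measure proportional to $\mu-\bar\eta|_{Y^c}$, so that $\tau\le2\mu$. Complete each cluster to the probability measure $\nu_y=\eta_y+(1-|\eta_y|)\tau$. For $m=10n^2$ independent copies $y_1,\dots,y_m$ of $y$, let

$$\nu=\frac1m\sum_{i=1}^m\nu_{y_i}.$$

Condition (a) holds with $p=1$. Since $1-|\bar\eta|\le1-\bar\eta(Y^c)$, we have $\mathbb E\nu\le\mu$ outside $Y$. Also $\mathbb E\nu(Y)=\bar\eta(Y)\le1/(20n)$. This gives (b).

**Exposed users.** Call $x$ *exposed* if

$$\nu(R_x\setminus D_x)\le\frac{\nu(D_x)}{4\gamma}.$$

As $\gamma\le1/4$, an exposed $x$ has $\nu(D_x)\ge2\gamma\nu(R_x)$. Let $f_+$ and $f_-$ agree with $f$ outside $Y$ and equal $+1$ and $-1$ on $Y$, respectively. Each point of $D_x$ is a counterexample to $E(x)$ under at least one of them. So the explanation of an exposed user is unfaithful under $(\nu,f_+)$ or under $(\nu,f_-)$.

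Fix $i$, put $y=y_i$, and draw $x\sim\sigma_y/|\sigma_y|$. We show that $x$ is exposed with probability at least $3/4$. Both $y$ and $\hat y$ lie in $D_x$, so

$$m\,\nu(D_x)\ge\frac v{40\,h(y)}+\frac1{40n},\qquad m\,\nu(R_x\setminus D_x)\le\frac v{1280}\,\frac{\sigma_y(R_x)}{|\sigma_y|}+I,$$

where $I=\tau(R_x)+\sum_{j\ne i}\nu_{y_j}(R_x\setminus Y)$.

The other clusters are independent of $x$, so $\mathbb EI\le2\lambda+(m-1)\lambda\le2m\lambda$. With probability at least $7/8$, therefore, $I\le160n^2\lambda\le1/(40n)$.

By (3), with probability at least $7/8$ we have $\sigma_y(R_x)\le8/\gamma$. Since also $\sigma_y(R_x)\le|\sigma_y|$, this gives $\sigma_y(R_x)/|\sigma_y|\le8/(\gamma h(y))$. When both events occur,

$$m\,\nu(R_x\setminus D_x)\le\frac v{160\gamma\,h(y)}+\frac1{40n}\le\frac{m\,\nu(D_x)}{4\gamma},$$

so $x$ is exposed.

**Conclusion.** The measure $\frac v{1280m}\sum_i\sigma_{y_i}/|\sigma_{y_i}|$ is a part of $\nu$ of mass $v/1280$. By Markov's inequality, with probability at least $1/2$, at least half of it is exposed. Let $f'$ be whichever of $f_+,f_-$ gives the larger loss. On this event,

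$$L_\gamma(E,f',\nu)\ge\frac v{5120}\ge\frac\Gamma{10240}.$$

Lemma A.3 completes the proof. ∎

## B Proofs of Theorems 4.2 and 4.4

### B.1 A concentration lemma

**Lemma B.1.** *Let $\bar s$ be the mean of $n$ i.i.d. variables in $[0,M]$ with expectation $a$, and let $A_0=2\bar s+24M/n$. Each of the events $A_0\ge a$ and $A_0\le40a+24M/n$ has probability at least $0.95$.*

*Proof.* The first event is certain if $a\le24M/n$. Otherwise the Chernoff bound gives $\Pr[\bar s\le a/2]\le e^{-na/(8M)}\le e^{-3}<0.05$. The second claim is Markov's inequality. ∎

### B.2 Proof of Theorem 4.2

Once the provider's strategy is fixed, $w$ is a measure on explanations. A randomized answer splits the weight of a menu item and leaves $Z_w$ unchanged. Fix any $(\nu,f')$, and define $B_e$ and $V_w$ using $f'$.

The user picks $\bot$ with probability $\int(1-Z_w)_+\,d\nu$. An unfaithful $e$ is picked with probability at most $w_e\nu(R_e)\le w_e\nu(B_e)/\gamma$. A faithful $e$ is picked by one of its own counterexamples with probability at most $w_e\nu(B_e)$. Summing over $e$,

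$$L_\gamma(E_w,f',\nu)\le\int(1-Z_w)_+\,d\nu+\frac1\gamma\int V_w\,d\nu.\tag{4}$$

The score satisfies $\mathbb E[s\mid x]=(1-Z_w(x))_++V_w(x)/\gamma$. So the right side of (4) is $\mathbb Es$, and Lemma B.1 gives soundness.

Let $w$ be optimal for $\Gamma_n$. If $\max Z_w<1/2$, then $\Gamma_n\ge1/2$ and $A\le1\le2\Gamma_n$. Otherwise $M\le2\max Z_w/\gamma$, and Lemma B.1 gives $A\le48\Gamma_n$ with probability at least $0.95$.

A white-box auditor can compute $V_w$. It uses the score $(1-Z_w(x))_++V_w(x)/\gamma$, which is at most $1+\max V_w/\gamma$. By (4) and Lemma B.1, it is white-box sound and certifies $40(\Gamma_n^{\rm wb}+1/n)$. ∎

### B.3 Proof of Theorem 4.4

Take $\lambda=1/(6400n^3)$, or $\lambda=1/(160n^2)$ for rules. Proposition A.1 gives $\Gamma_n(G)=O(t+1/n)$.

**The explainer.** The provider publishes a menu $w$ and a list $\mathcal K_0$ of explanations. The honest provider takes $w$ optimal for $\Gamma_n(G)$ and lists the faithful explanations of mass above $\lambda$. Every user runs the blind exchange. If some listed explanation contains the user and matches their decision, the first such explanation replaces the blind one. Let $G'$ be the set of the remaining users. For the honest provider, $G'=G$.

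**The test.** Set aside $N=\lceil C\log(2n)/(\gamma\lambda)\rceil$ users. A listed explanation *passes* if at least $\lambda N/2$ of them lie in its region, and less than a $3\gamma/2$ fraction of these are counterexamples. For a large absolute constant $C$, Chernoff bounds give two facts.

* Under any $(\nu,f')$, an explanation with local error at least $2\gamma$ passes with probability at most $1/(20n)$.
* A faithful explanation of mass above $\lambda$ fails with probability at most $1/(20n)$.

By Markov's inequality, for either kind of mistake, the affected users have mass at most $1/n$ with probability at least $0.95$.

**The scores.** Take $n'=\lceil n/\gamma\rceil$ further users. A user scores 1 if their listed explanation fails the test, or if they lie in $G'$ and picked $\bot$. Every user adds $\max(1,Z_w(x))/\gamma$ if their blind explanation contradicts their decision. Scores are at most $M'=1+M$, and the collective reports $2\bar s+24M'/n'+1/n$.

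Given the test sample, the expected score is

$$a=\nu(\text{users whose listed explanation fails})+\int_{G'}(1-Z_w)_+\,d\nu+\frac1\gamma\int V_w\,d\nu.$$

As in (4), the loss $L_{2\gamma}$ is at most $a$ plus the mass of users whose listed explanation passes despite a local error of at least $2\gamma$. The first fact and Lemma B.1 give soundness with probability $0.9$.

For the honest provider, the second fact gives $a\le\Gamma_n(G)+1/n$ with probability $0.95$. Also $M'/n'\le2/n+\Gamma_n(G)$. By Lemma B.1, the report is $O(t+1/n)$ with probability $0.9$. ∎

## C Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

We use the inequality of Kahn, Saks and Smyth (2011), in the form of Goldstein and Rinott (2015, Theorem 1.5).

**Lemma C.1.** *Let $X$ have independent coordinates and let $X'$ be an independent copy. Let $(P_i)$ and $(N_j)$ be finite families of events, where $P_i$ depends only on the coordinates in $I_i$, and $N_j$ only on those in $J_j$. Then*

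$$\Pr[\exists i,j:\ X\in P_i,\ X'\in N_j,\ I_i\cap J_j=\emptyset]\le\Pr\Big[X\in\Big(\bigcup_iP_i\Big)\cap\Big(\bigcup_jN_j\Big)\Big].$$

By Theorem 4.1, $\Gamma_n^{\rm wb}\le\epsilon:=400t$. Let $w$ be optimal, and drop it from the notation. The weight of the rules that contain $x$ and have label $f(x)$ is $Z(x)-V(x)$. Let $W=\{Z-V\ge1/2\}$. Outside $W$ we have $(1-Z)_++V>1/2$, so $\mu(W^c)\le2\epsilon$.

For $x\in W$, let $K_x$ be the distribution proportional to $w$ on the rules that contain $x$ and have label $f(x)$. For $x\notin W$, let $K_x$ return a dummy rule that uses no features.

**Lemma C.2.** *Let $Q$ be a set of positive mass that fixes the bins of a set $J$ of features. Draw $x,x'$ independently from $\mu(\cdot\mid Q)$, and then $e\sim K_x$ and $e'\sim K_{x'}$ independently. Then*

$$\Pr[x,x'\in W,\ f(x)\ne f(x'),\ e\text{ and }e'\text{ share no feature outside }J]\le14\,\mathbb E[V\mid Q].$$

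*Proof.* Give each rule an independent exponential clock whose rate is its weight. Let $\mathcal F$ be the set of rules that ring by time 1.

Fix $x,x'\in W$ with $f(x)=1$ and $f(x')=-1$. Among the positive rules containing $x$, the first to ring has law $K_x$. Among the negative rules containing $x'$, the first has law $K_{x'}$. These two rules and their two ringing times are mutually independent. Both rules belong to $\mathcal F$ with probability at least $(1-e^{-1/2})^2>1/7$.

Apply Lemma C.1 to the product measure $\mu(\cdot\mid Q)$ and to the positive and negative rules in $\mathcal F$. On $Q$, these rules depend only on their features outside $J$. Now average over $\mathcal F$. The left side is at least $1/7$ of the probability of our event with $f(x)=1$.

For the right side, a point $y$ that lies in rules of both labels is a counterexample to some rule in $\mathcal F$. This has probability at most $V(y)$, so the right side is at most $\mathbb E[V\mid Q]$. The case $f(x)=-1$ is symmetric. ∎

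**The interview.** Let $x\sim\mu$. For the analysis only, draw $e\sim K_x$. The interview runs for up to $T=\lceil k/\epsilon\rceil$ rounds. In each round, let $Q$ be the set of points consistent with the answers so far. Draw $x'\sim\mu(\cdot\mid Q)$ and $e'\sim K_{x'}$, and ask for the bins of the features used by $e'$.

Given the earlier rounds, $(x,e)$ and $(x',e')$ are distributed as in Lemma C.2. Whenever $e$ and $e'$ share a feature that has not yet been asked for, a new feature of $e$ is revealed. This happens at most $k$ times. So there is a round $j\le T$ in which it has probability at most $k/T\le\epsilon$. In that round,

$$\Pr[f(x)\ne f(x')]\le2\mu(W^c)+\epsilon+14\int V\,d\mu\le5\epsilon+14\gamma\epsilon\le9\epsilon.$$

Stop in round $j$ and announce the label $f(x')$. Making the draws at every node in advance yields a random decision tree of depth at most $kT=O(k^2/t)$. Some realization of it disagrees with $f$ on mass at most $9\epsilon$.

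Its leaves, each with weight 1, form a menu with $Z\equiv1$ and $\int V\,d\mu\le9\epsilon$. By Lemma B.1, $\lceil1/t\rceil$ users certify $(360\epsilon+24t)/\gamma=O(t/\gamma)$. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** We use a fractional version of the random DNF for majority of O'Donnell and Wimmer (2007). Let $h=(d+1)/2$. For each label, give weight $1/\binom hk$ to every rule that requires $k$ features to have the sign of that label.

Every point has at least $h$ features of the majority sign, so $Z_w\ge1$. A point with $h-j$ features of the minority sign, where $j\ge1$, has

$$V_w=\binom{h-j}k\Big/\binom hk\le\Big(1-\frac kh\Big)^j\le1.$$

Each value of $j$ has probability at most $2/\sqrt d$. Hence $\int V_w\,d\mu\le\frac2{\sqrt d}\cdot\frac hk\le\frac{2\sqrt d}k$, and

$$\Gamma_n^{\rm wb}\le\frac1\gamma\Big(\frac{2\sqrt d}k+\frac1n\Big).$$

Theorem 4.2 gives the claim.

**Part 2.** The cells are the orthants, so we may take $Y=\{\pm1\}^d$. Let $\theta=\sqrt d/(16k)\le1/16$, and let $\pi_\pm$ be the law of $d$ independent signs of mean $\pm\theta$. We check that $u\equiv1$ and $\rho=(\pi_++\pi_-)/(2n)$ satisfy (1). By symmetry, consider a rule $e$ with label $+1$ that fixes $a$ positive and $b$ negative signs.

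*Case 1: $a-b\le\sqrt d/8$.* Let $S$ be the sum of the free signs, of which there are at least $d/2$. It takes at most $\sqrt d/8+1$ values in $[-\sqrt d/8,\sqrt d/8]$, each with probability at most $\sqrt{2/d}$. Their total probability is below $1/2$. By symmetry, $\Pr[S<-\sqrt d/8]\ge1/4\ge\gamma$. Thus $\mu(B_e)\ge\gamma\mu(R_e)$, so $e$ is unfaithful and (1) holds.

*Case 2: $a-b>\sqrt d/8$.* Using $\ln(1\pm\theta)\ge\pm\theta-\theta^2$,

$$\frac{\pi_+(R_e)}{\mu(R_e)}=(1+\theta)^a(1-\theta)^b\ge\exp\Big(\frac{\theta\sqrt d}8-\theta^2k\Big)=e^{d/(256k)}\ge n.$$

Hence $\rho(R_e)\ge\mu(R_e)/2$, and (1) holds.

Lemma A.2 now gives $\Gamma_n=1$. Every faithful rule falls under Case 2, so it has mass at most $2^{-\sqrt d/8}$. Since $k\ge\sqrt d$ and $d\ge5000$,

$$160n^2\le160\,e^{\sqrt d/128}\le2^{\sqrt d/8}.$$

The catalog is therefore $1/(160n^2)$-local, and Theorem 4.1 gives $U_n(E)\ge1/200$. ∎
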